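\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\full}{\mathrm{full}}

\title{Uniform and local error bounds for logspline density estimators with stepwise knot deletion, with an application to communication-free parallel computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
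In this article we analyze the logspline density estimator whose knots are chosen by the classical stepwise method: remove the knot with the smallest Wald statistic, refit, repeat, and select a model with a penalty of $a\log n$ per knot. We assume $n$ independent draws from a density on a compact interval whose logarithm is H\"older of exponent $q$, with $q$ at most the spline order. The method starts from about $n^{\alpha}$ order statistics, where $1/(2q+1)<\alpha<\min(1,a/2)$. We prove that, with high probability and at all points simultaneously, the error is at most $e^{C\sqrt{\log n}}$ times the Hardy--Littlewood maximal function of the error of an ideal local bandwidth. The estimator therefore attains the minimax rate in the uniform norm up to a factor $n^{o(1)}$. If the log-density also has Besov smoothness below the spline order, the same is true in every $L^r$ norm. For the variant that stops once all knots are significant, the threshold $\alpha=a/2$ is sharp. As an application we bound the relative error of the product of $M$ such estimators, which is used to combine subset posteriors.
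\end{abstract}

\noindent{\bf Keywords:} logspline density estimation, stepwise knot deletion, uniform convergence, parallel algorithms.

\medskip
\noindent{\bf Mathematics Subject Classification:} 62G07, 62G20, 41A15, 68W10.

\section{Introduction}

When a dataset is split among $M$ sites that cannot communicate, the full posterior density is proportional to the product of $M$ subset posterior densities. Each site can sample its own posterior and estimate its density, and the estimates can then be multiplied. Neiswanger et al.\ \cite{NWX} and Miroshnikov and Savelev \cite{MS} studied this construction with kernel estimators, and Miroshnikov et al.\ \cite{MWC} used logsplines.

Kotsiopoulos, Miroshnikov and Conlon \cite{KMC} gave an error analysis of the logspline version, building on Stone \cite{Stone89,Stone90}. Their theorems concern fixed, nearly uniform knots whose number is tuned to the smoothness of the densities. Their experiment on real data uses software that selects the knots from the sample. They report fewer knots and faster convergence than their bounds predict, and they suggest that the choice of knot positions plays a part. This raises the question of what can be proved about knots selected in this way.

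The question is older than its parallel application. Stepwise knot deletion was proposed for regression by Smith \cite{Smith} and for logsplines by Kooperberg and Stone \cite{KS91,KS92}, and it is a central part of the methodology of Stone et al.\ \cite{SHKT}. The theory that accompanies this methodology treats knots that are fixed in advance \cite{Stone90} or are found by global maximization of the likelihood \cite{SH}. Adaptive rates are known for other procedures, including wavelet thresholding \cite{DJKP}, local bandwidth selection \cite{LMS} and projection on dyadic splines \cite{GN}. Hou et al.\ \cite{HAL} study uniform convergence of logsplines under a variation penalty. The published guarantees closest to our setting are for the bottom-up methods of Acharya et al.\ \cite{ADLS} and Fryzlewicz \cite{Fry}. These fit discontinuous pieces and merge a fixed proportion of them in each round, so that there are only logarithmically many rounds. Merging one pair at a time is investigated numerically by Shin et al.\ \cite{SWH}. We know of no published pointwise or uniform rate for deletion of one knot at a time.

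Uniform bounds are particularly useful for a product. The full posterior may concentrate on a very short interval, and an integrated error bound for each factor says little about such an interval.

Our results assume independent draws and a log-density in $C^q[0,1]$, with $q$ at most the spline order $k$. The procedure starts from about $n^\alpha$ knots, where $1/(2q+1)<\alpha<1$, and uses the penalty $a\log n$. The results can be summarized as follows.

\begin{itemize}
\item Let $\eps_n(x)$ be the error at $x$ of the ideal local bandwidth and let $\cM$ be the maximal operator. If $\alpha<a/2$, then with high probability
\[
|\log\hat p(x)-\log p(x)|\le e^{C\sqrt{\log n}}\,\cM\eps_n(x)\qquad\text{for all }x\in[0,1];
\]
see Theorem \ref{thm:main}. For BIC, where $a=1$, the condition is $\alpha<1/2$, which is also the restriction on the number of knots in \cite{Stone90,KMC}.

\item Under the same condition, the uniform error is at most $n^{-q/(2q+1)+o(1)}$. If in addition $\log p\in B^s_{\sigma,\infty}$ with $1/\sigma<s<k$, the estimator attains the minimax exponent in every $L^r$ norm; see Theorem \ref{thm:rates}.

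\item These statements also hold if deletion stops as soon as all Wald statistics exceed $a\log n$. For that rule, the uniform rate fails by a power of $n$ when $\alpha>a/2$; see Theorem \ref{thm:sharp}.

\item If $\alpha<a/2$, the logarithms of the parallel estimator and of its normalization constant have error at most $Mn^{-q/(2q+1)+o(1)}$, outside an event of probability at most $Mn^{-\beta}$ for some $\beta>0$; see Theorem \ref{thm:par}.
\end{itemize}

The difficulty is the length of the deletion path. Each deletion changes the fit by an insignificant amount, but there are about $n^\alpha$ deletions, and their effects could add up to a large bias. We show that the sampling noise prevents this. Rare fluctuations of the sample look like a single B-spline. Because the least significant knot is always the one removed, the knots of such a fluctuation survive until all Wald statistics are large. We call these fluctuations barriers. Their frequency matches, up to $e^{C\sqrt{\log n}}$, an upper bound for the frequency of all knots that noise can make significant. Hence for each point there is a time at which the surviving knots near it are both closely spaced and few. The fit is locally accurate at that time, and too few deletions remain to spoil it. The spline estimates behind this argument come from the work of Shadrin \cite{Shadrin}, Passenbrunner and Shadrin \cite{PS}, and Passenbrunner \cite{Pass}.

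Section \ref{sec:prelim} recalls the logspline model and defines the ideal bandwidth. Section \ref{sec:est} describes the estimators and the hypotheses. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:ex} gives two examples, and the Appendix contains the spline lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Logspline estimators and Wald statistics}

Fix an order $k\ge2$. For a finite set $T\subset(0,1)$, let $S_T$ be the space of splines of order $k$ on $[0,1]$ with simple knots at $T$. The \emph{gaps} of $T$ are the intervals into which it cuts $[0,1]$. Given a sample $X_1,\dots,X_n$ with empirical measure $P_n$, put
\[
l_n(T)=\max_{s\in S_T}\;n\Big(P_ns-\int_0^1e^s+1\Big).
\]
The criterion is strictly concave. If its maximum is attained for $T$, it is therefore attained for every subset of $T$. The maximizer $\hat s_T$ is characterized by
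\begin{equation}\label{score}
\int v\,e^{\hat s_T}=P_nv\qquad\text{for all }v\in S_T .
\end{equation}
Taking $v=1$ shows that $\hat p_T=e^{\hat s_T}$ is a density. It is the usual logspline estimator, and $l_n(T)$ is its log-likelihood. With $\phi(y)=e^y-1-y$, the criterion at $s\in S_T$ falls short of its maximum by
\begin{equation}\label{deficit}
n\int\hat p_T\,\phi(s-\hat s_T).
\end{equation}

Let $[s]_t$ be the jump of $s^{(k-1)}$ at $t\in T$. The Wald statistic $W(T,t)$ is $[\hat s_T]_t^2$ divided by its variance as estimated from the information form $v\mapsto n\operatorname{Var}_{\hat p_T}(v)$. Equivalently,
\begin{equation}\label{wald}
W(T,t)=\min_{v\in S_T:\ [v]_t=[\hat s_T]_t}n\operatorname{Var}_{\hat p_T}(v)
=\min_{s\in S_{T\setminus t}}n\int(\hat s_T-s)^2\hat p_T .
\end{equation}

\subsection{Local distance from polynomials}

Let $f=\log p$ be continuous. Let $\omega(x,H)$ be the uniform distance on $[x-H,x+H]\cap[0,1]$ from $f$ to the polynomials of degree less than $k$. The following benchmark balances local bias against local standard deviation; compare \cite{LMS}.

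\begin{definition}
The \emph{ideal bandwidth} and the \emph{ideal error} at $x$ are
\[
H_n(x)=\max\{H\in(0,1]:\omega(x,H)\le(nH)^{-1/2}\},\qquad \eps_n(x)=(nH_n(x))^{-1/2}.
\]
We write $\cM F(x)=\sup_{I\ni x}|I|^{-1}\int_I|F|$, where $I$ ranges over subintervals of $[0,1]$.
\end{definition}

If $H_n(x)-|x-y|$ is positive, it satisfies the defining inequality at $y$. Hence $H_n$ is $1$-Lipschitz.

\section{Stepwise and parallel logspline estimators}\label{sec:est}

\begin{definition}
Start from a knot set $T_0$. While $T_i\neq\emptyset$, obtain $T_{i+1}$ by removing a knot $\tau_i$ that minimizes $W(T_i,\cdot)$. Given $a>0$, choose $\hat T$ by one of the following rules.
\begin{itemize}
\item[\bf(R1)] $\hat T$ minimizes $-2l_n(T_i)+a|T_i|\log n$ over all $i$. For $a=1$ this is BIC.
\item[\bf(R2)] $\hat T$ is the first $T_i$ all of whose Wald statistics exceed $a\log n$. The empty set qualifies.
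\end{itemize}
Ties are broken arbitrarily. The \emph{stepwise estimator} is $\hat p=\hat p_{\hat T}$.
\end{definition}

We use the following hypotheses.
\begin{itemize}
\item[\bf(H1)] The draws are independent with density $p=e^f$ on $[0,1]$, and $\|f\|_{C^q}\le A$ for some $0<q\le k$. Here the derivative of order $\lceil q\rceil-1$ is H\"older of exponent $q+1-\lceil q\rceil$.
\item[\bf(H2)] We have $1/(2q+1)<\alpha<1$, $\ell=\lceil n^{1-\alpha}\rceil$ and $h=\ell/n$. The set $T_0$ contains the \emph{base knots}, which are the order statistics $X_{(i\ell)}$ with $1\le i<\lfloor n/\ell\rfloor$. It may contain further knots chosen from the data in any way, provided each lies at distance at least $\kappa h$ from all other knots and from $0$ and $1$. Here $\kappa>0$ is fixed.
\item[\bf(H3)] $\alpha<a/2$.
\end{itemize}

For subset posteriors $p_1,\dots,p_M$ with stepwise estimators $\hat p_1,\dots,\hat p_M$, each based on $n$ draws, put
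\[
p^*=\prod_mp_m,\quad \hat p^*=\prod_m\hat p_m,\quad \lambda=\int p^*,\quad\hat\lambda=\int\hat p^*,\quad
p_\full=\frac{p^*}{\lambda},\quad\hat p_\full=\frac{\hat p^*}{\hat\lambda}.
\]

\begin{remark}
Hypothesis (H2) permits a preliminary phase of knot addition, subject to the spacing condition. As in \cite{Stone90,KMC}, we work with independent draws and a positive density on a compact interval. The software of \cite{KS92,SHKT} also has linear tails, a cap on the number of knots and its own placement rules. Our theorems do not cover those features.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Error bounds for the stepwise estimator}

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)} and let $0<\beta<\min(1,a/2-\alpha)$. There are constants $C$ and $n_0$, depending only on $k,q,A,\alpha,\kappa,a,\beta$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-\beta}$. All the fits exist and, under either rule {\rm(R1)} or {\rm(R2)}, for every $x\in[0,1]$:
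\begin{itemize}
\item[(a)] $|\log\hat p(x)-\log p(x)|\le e^{C\sqrt{\log n}}\,\cM\eps_n(x)$;
\item[(b)] at most $C\log^2n$ knots of $\hat T$ lie within distance $H_n(x)/2$ of $x$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:rates}
Under the hypotheses of Theorem \ref{thm:main}, the following hold on the same event.
\begin{itemize}
\item[(a)] $\|\log\hat p-\log p\|_\infty\le e^{C\sqrt{\log n}}\,n^{-q/(2q+1)}$.
\item[(b)] Suppose also that $f\in B^s_{\sigma,\infty}[0,1]$, with $1\le\sigma\le\infty$ and $1/\sigma<s<k$. Then for all $1\le r\le\infty$,
\[
\|\hat p-p\|_r\le e^{C\sqrt{\log n}}\,n^{-\vartheta},\qquad
\vartheta=\min\Big\{\frac{s}{2s+1},\ \frac{s-1/\sigma+1/r}{2(s-1/\sigma)+1}\Big\}.
\]
Here $C$ depends also on $s$, $\sigma$ and the Besov norm of $f$.
\end{itemize}
\end{theorem}

These are the minimax exponents for density estimation; see \cite{Khas} for (a) and \cite{DJKP} for (b). The estimator does not depend on $s$, $\sigma$ or $r$, and $q$ enters only through the lower bound on $\alpha$.

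\begin{theorem}\label{thm:sharp}
Assume {\rm(H1)}, {\rm(H2)} and $\alpha>a/2$, and use rule {\rm(R2)}. There is $c>0$ such that for large $n$, with probability at least $1-n^{-1}$,
\[
\|\log\hat p-\log p\|_\infty\ge c\sqrt{\log n}\;n^{-(1-\alpha)/2}.
\]
\end{theorem}

By (H2) we have $(1-\alpha)/2<q/(2q+1)$, so this error exceeds the minimax rate by a power of $n$.

\begin{remark}
We do not know whether (H3) is necessary for rule (R1). We also leave open whether $\cM\eps_n$ can be replaced by $\eps_n$, and whether $e^{C\sqrt{\log n}}$ can be replaced by a power of $\log n$.
\end{remark}

\subsection{Error bounds for the parallel estimator}

\begin{theorem}\label{thm:par}
Suppose that each of the $M$ samples satisfies {\rm(H1)--(H3)} with the same parameters, and let $\eps_{n,m}$ be the ideal error of $p_m$. Take $\beta$ and $n\ge n_0$ as in Theorem \ref{thm:main}, and put $\Delta=Me^{C\sqrt{\log n}}n^{-q/(2q+1)}$. For a constant $C$ independent of $M$, with probability at least $1-Mn^{-\beta}$:
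\begin{itemize}
\item[(a)] $|\log\hat p^*-\log p^*|\le e^{C\sqrt{\log n}}\sum_m\cM\eps_{n,m}$ everywhere;
\item[(b)] $|\log(\hat\lambda/\lambda)|\le\Delta$ and $\|\log\hat p_\full-\log p_\full\|_\infty\le2\Delta$;
\item[(c)] if $\Delta\le1$, then $\|\hat p_\full-p_\full\|_2\le e^{C\sqrt{\log n}}\|p_\full\|_\infty\sum_m\|\eps_{n,m}\|_2$.
\end{itemize}
\end{theorem}

Part (c) bounds the mean integrated squared error conditional on this event. A conditional error of this kind is the criterion used in \cite{KMC}.

\section{Proofs of the error bounds}\label{sec:proofs}

\subsection{Notation}

Throughout, $n$ is large. Constants $c,C>0$ depend only on the parameters in the hypotheses. We write
\[
L=\log n,\qquad \Lambda=e^{C\sqrt L},\qquad\delta=(nh)^{-1/2},\qquad\eta=L^6\delta,\qquad\gamma=\min(q,1).
\]
The constant in $\Lambda$ may change from line to line, so $\Lambda$ absorbs powers of $L$. By (H1), $\omega(x,H)\le CH^q$, and so $H_n\ge H_*:=cn^{-1/(2q+1)}$. By (H2),
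\begin{equation}\label{scales}
\eta\le n^{-c},\qquad h\le n^{-c}H_*,\qquad H_*^q+(nH_*)^{-1/2}\le n^{-c}\delta .
\end{equation}

Let $B_i$ be the B-splines of $S_T$, with $0$ and $1$ counted as $k$-fold knots. Let $h_i$ be the length of $\supp B_i$, and let $h_{ij}$ be the length of the convex hull of $\supp B_i\cup\supp B_j$.

A \emph{weight} is a function $w$ with $\|w-p\|_\infty\le1/L$. Write $\ip uv_w=\int uvw$. Let $P_T^w$ be the corresponding orthogonal projection on $S_T$, and let $(a^w_{ij})$ be the inverse of the matrix $(\ip{B_i}{B_j}_w)$. For $t\in T$, let $\psi^w_{T,t}$ be a unit vector of $S_T$ orthogonal to $S_{T\setminus t}$ in this inner product.

The \emph{scale} $d=d(T,t)$ of a knot is the distance from $t$ to its $k$-th nearest other knot, with the endpoints counted $k$ times. Thus $J=[t-d,t+d]$ lies in $[0,1]$. Lemmas \ref{lem:gram}--\ref{lem:pack} in the Appendix show that $a^w_{ij}$ decays, that $\psi^w_{T,t}$ is localized near $J$, and that the intervals $J$ overlap little.

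For $F\ge0$ define
\[
\cS F(x)=\int_0^1\frac{F(y)\,dy}{1/n+|x-y|}.
\]
Elementary estimates of this kernel give
\begin{equation}\label{S}
\cS\cS F\le CL\,\cS F,\qquad \cS F\le CL\,\cM F,\qquad\|\cS F\|_r\le CL\|F\|_r\quad(1\le r\le\infty).
\end{equation}
We shall also use the fact that, if $d\ge1/n$,
\begin{equation}\label{kernel}
1/n+|x-y|\le2(d+|x-t|)\qquad\text{for }y\in[t-d,t+d].
\end{equation}

A \emph{bandwidth} is a $1$-Lipschitz function $H:[0,1]\to[H_*,1]$ such that $\omega(x,H(x))\le(nH(x))^{-1/2}$. The two cases we need are $H\equiv H_*$ and $H=H_n$. Given a bandwidth, put
\[
\eps=(nH)^{-1/2},\qquad V=\cS\eps,\qquad I_x=\{y\in[0,1]:|y-x|\le H(x)/2\}.
\]
Then
\begin{equation}\label{V}
\eps\le CV,\qquad V(y)\le CL\,V(x)\quad\text{for }y\in I_x .
\end{equation}
Indeed, $\eps(z)$ is comparable to $\eps(x)$ when $|z-x|\le3H(x)/4$, and $|z-y|\ge|z-x|/3$ for all other $z$.

Finally, let $P$ be the law with density $p$ and let $\nu=\sqrt n(P_n-P)$. Let $\Omega^1$ be the event that
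\begin{equation}\label{omega1}
|\nu(I)|\le C\sqrt{L\max(|I|,h)}\qquad\text{for every interval }I .
\end{equation}
Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$, together with monotonicity, gives $\PP(\Omega^1)\ge1-n^{-2}$.

Each gap of the base knots has empirical mass between $h$ and $2h$. On $\Omega^1$ its length is therefore between $ch$ and $Ch$. After decreasing $\kappa$, we may assume that on $\Omega^1$ the set $T_0$ is \emph{separated}, meaning that all its gaps have length at least $\kappa h$.

\subsection{Exact form of the fits and of the Wald statistics}

A separated set $T$ is \emph{regular} if $\dist_\infty(f,S_T)\le L^5\delta$, and \emph{accurate} if $\dist_\infty(f,S_T)\le\delta$. On $\Omega^1$ the set $T_0$ is accurate, by Jackson's theorem and \eqref{scales}.

\begin{lemma}\label{lem:fit}
On $\Omega^1$, for every regular $T$, the fit exists and $u_T=\hat s_T-f$ satisfies $\|u_T\|_\infty\le\eta$. Let $w=(e^{\hat s_T}-p)/u_T$, with $w=p$ where $u_T=0$. For $t\in T$ put
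\[
\psi=\psi^w_{T,t},\qquad F(T,t)=\sqrt n\,\ip f\psi_w,\qquad Z(T,t)=\nu(\psi).
\]
\begin{itemize}
\item[(a)] $|\hat s_T-P^w_Tf|\le C\sqrt{L/n}\,\sum_ih_i^{-1/2}B_i$.
\item[(b)] $\sqrt n\,\ip{\hat s_T}\psi_w=F+Z$ and $\sqrt{W(T,t)}=(1+O(\eta))\,|F+Z|$.
\item[(c)] If $T$ is accurate and $W(T,t)\le L^8$, then $T\setminus t$ is regular, and
\[
2\big(l_n(T)-l_n(T\setminus t)\big)\le(1+C\eta)W(T,t),\qquad
|\hat s_T(x)-\hat s_{T\setminus t}(x)|\le\frac{CL^4}{\sqrt n}\,\frac{\sqrt d}{d+|x-t|}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For any weight $w$ let $N^w=n^{-1/2}\sum_{i,j}a^w_{ij}\nu(B_j)B_i$. By \eqref{layer} and \eqref{omega1}, $|\nu(B_j)|\le C\sqrt{Lh_j}$. Since $h_j^{1/2}/h_{ij}\le h_i^{-1/2}$, Lemma \ref{lem:gram} gives
\begin{equation}\label{N}
|N^w|\le C\sqrt{L/n}\sum_ih_i^{-1/2}B_i\le C\sqrt L\,\delta .
\end{equation}
Equation \eqref{score} says that $\hat s_T$ is a fixed point of
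\[
s\mapsto P^p_Tf+N^p-P^p_T\phi(s-f).
\]
The projection $P_T^p$ is bounded in the uniform norm. This map is therefore a contraction of the nonempty set $\{s\in S_T:\|s-f\|_\infty\le\eta\}$ into itself. This proves the first assertion and shows that $\|w-p\|_\infty\le C\eta$.

By the choice of $w$, equation \eqref{score} also reads
\begin{equation}\label{score2}
\ip{u_T}v_w=n^{-1/2}\nu(v)\qquad\text{for all }v\in S_T .
\end{equation}
Hence $\hat s_T=P^w_Tf+N^w$, which gives (a). Taking $v=\psi$ gives the identity in (b). The number $|\ip{\hat s_T}\psi_w|$ is the $w$-distance from $\hat s_T$ to $S_{T\setminus t}$, and $\hat p_T/w=1+O(\eta)$. The rest of (b) now follows from \eqref{wald}.

For (c), note that $\|u_T\|_\infty\le C\sqrt L\,\delta$ by (a) and \eqref{N}. The spline $s=\hat s_T-\ip{\hat s_T}\psi_w\psi$ lies in $S_{T\setminus t}$, and $\|s-\hat s_T\|_\infty\le CL^4\delta$ by Lemma \ref{lem:psi}(b). So $T\setminus t$ is regular. Inserting $s$ in \eqref{deficit} gives the likelihood bound.

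Next put $v=\hat s_T-\hat s_{T\setminus t}$ and $\tilde w=(\hat p_T-\hat p_{T\setminus t})/v$, with $\tilde w=\hat p_T$ where $v=0$. Then $\|\tilde w-p\|_\infty\le C\eta$. By \eqref{score} for both sets, $v$ is $\tilde w$-orthogonal to $S_{T\setminus t}$. Thus $v$ is a multiple of $\psi^{\tilde w}_{T,t}$, and by \eqref{wald} the multiplier has absolute value at most $2\sqrt{W(T,t)/n}$. Lemma \ref{lem:psi}(b) completes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
Let $H$ be a bandwidth, $w$ a weight, $T$ a knot set and $x\in[0,1]$.
\begin{itemize}
\item[(a)] If every gap of $T$ that meets $[x-H(x),x+H(x)]$ has length at most $6H(x)/L^2$, then $|f-P^w_Tf|\le C\eps(x)$ on $I_x$.
\item[(b)] At most $CL^2$ knots $t\in T\cap I_x$ satisfy $\sqrt n\,|\ip f{\psi^w_{T,t}}_w|\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a polynomial $g$ of degree less than $k$ with $|f-g|\le\eps(x)$ on the window $[x-H(x),x+H(x)]\cap[0,1]$. The window has length at least $1/n$, so $|f-g|\le Cn^k$ on $[0,1]$. In both statements we may replace $f$ by $f-g$.

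(a) By Lemma \ref{lem:gram}, the $i$-th coefficient of $P^w_T(f-g)$ has absolute value at most
\[
C\sum_j\rho^{|i-j|}\sup_{\supp B_j}|f-g|.
\]
If $\supp B_i$ meets $I_x$ and $|i-j|\le L^2/13$, then $\supp B_j$ lies in the window. The other terms contribute at most $Cn^k\rho^{L^2/13}\le\eps(x)$.

(b) Discard the first and last $\lceil L^2\rceil$ knots of $T\cap I_x$. For any other knot in $I_x$, Lemma \ref{lem:psi}(a),(b) gives
\[
\sqrt n\,|\ip{f-g}\psi_w|\le C\sqrt{nd}\,\eps(x)+Cn^{k+1}\rho^{L^2}=C\sqrt{d/H(x)}+o(1).
\]
The stated inequality thus forces $d\ge cH(x)$. By Lemma \ref{lem:pack}, $I_x$ contains at most $C$ such knots.
\end{proof}

\subsection{Knots kept by noise}

In this subsection we also use the Poisson model, in which $nP_n$ is replaced by a Poisson process of intensity $np$. Conditioning on $n$ points recovers the original model. The probability of any event is therefore at most $e\sqrt n$ times its Poisson probability.

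We first bound from above the number of knots that noise can make significant.

\begin{lemma}\label{lem:hot}
There are an integer $C_3$ and an event $\Omega^2$ with $\PP(\Omega^2)\ge1-n^{-2}$ such that the following hold.
\begin{itemize}
\item[(a)] On $\Omega^1\cap\Omega^2$, for every regular $T$, every integer $0\le y\le2\sqrt L$ and every interval $I$,
\[
\#\{t\in T\cap I:|Z(T,t)|>y+C_3\}\le CL^3\big(1+|I|h^{-1}e^{-y^2/2}\big).
\]
\item[(b)] For real $0\le y\le2\sqrt L$, the probability that $\Omega^1$ holds and $|Z(T,t)|>y+C_3$ for some regular $T$ and some $t\in T$ is at most $Ch^{-1}e^{-y^2/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q$ be a half-open dyadic interval of length $D\ge\kappa h/2$. Consider all functions $\psi=\psi^w_{T,t}=\sum_jc_jB_j$, where $T$ is separated, $w$ is any weight, $t\in Q$ and $D\le d(T,t)<2D$. This class does not depend on the data.

With $\Delta_j$ as in Lemma \ref{lem:psi}, let $\psi^\circ$ be the part of the sum in which $\Delta_j\le LD$. Part (a) of that lemma gives
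\[
\sum_{\Delta_j>LD}|c_j|\sqrt{h_j}\le C/\sqrt L .
\]
Hence $\int(\psi^\circ)^2p\le1+C/\sqrt L$, and $|\nu(\psi-\psi^\circ)|\le C$ on $\Omega^1$. Let $Y_Q=\sup|\nu(\psi^\circ)|$. The supremum can be taken over a countable subclass, because $C[0,1]$ is separable.

In either model, $\EE\sup_{I\subset U}|\nu(I)|\le C\sqrt{|U|}$ for every interval $U$. To see this, condition on the number of points in $U$ and apply the Dvoretzky--Kiefer--Wolfowitz inequality. Lemma \ref{lem:psi}(c) then gives
\[
\EE Y_Q\le C\sqrt D\sum_{i\ge0}(2^iD)^{-1/2}\le C .
\]
Also $\|\psi^\circ\|_\infty/\sqrt n\le C\delta$. By Bousquet's inequality \eqref{bousquet}, there is a constant $C'$ such that in either model
\[
\PP(Y_Q>y+C')\le e^{-y^2/2},\qquad0\le y\le2\sqrt L .
\]
Call $Q$ \emph{hot} if $Y_Q>y+C'$. For a suitable $C_3$, on $\Omega^1$, every knot with $|Z|>y+C_3$ lies in a hot interval $Q$ with $|Q|\le d<2|Q|$. There are at most $C/h$ intervals $Q$ in total, which proves (b).

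The variable $Y_Q$ depends only on the points within distance $LD$ of $Q$. For fixed $D$, the intervals therefore split into $CL$ residue classes, and within each class the $Y_Q$ are independent in the Poisson model. A sum of independent indicators with mean $\mu$ exceeds $2\mu+7L$ with probability at most $n^{-7}$. Apply this to each $D$, each integer $y$, each class and each block of consecutive intervals, and return to the original model.

We obtain an event $\Omega^2$ on which every $I$ meets at most $C(L^2+|I|h^{-1}e^{-y^2/2})$ hot intervals of each length. Each of them accounts for at most $k$ knots by Lemma \ref{lem:pack}, and there are at most $CL$ lengths. This proves (a).
\end{proof}

We next construct knots that noise does keep, with nearly the same frequency.

\begin{definition}
Take $k+1$ consecutive base knots, the first of which is $x$. Let $b$ be their B-spline, scaled so that $\int b^2p=1$. These knots form a \emph{barrier of height $z$} if $\min(x,1-x)\ge c_1Lh$ and the measure $\nu'(I)=\nu(I)-z\int_Ibp$ satisfies
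\begin{equation}\label{barrier}
|\nu'(I)|\le C_1D/\sqrt h\qquad\text{for all }D\ge h\text{ and all intervals }I\subset[x-D,x+D].
\end{equation}
The constants $c_1,C_1$ are fixed by the next lemma.
\end{definition}

\begin{lemma}\label{lem:exist}
There are constants $c_1,C_1,C$ and an event $\Omega^3$ with $\PP(\Omega^3)\ge1-n^{-2}$ such that on $\Omega^1\cap\Omega^3$, for every integer $1\le z\le2\sqrt L$, every subinterval of $[0,1]$ of length $CL^2h\,e^{z^2/2+2z}$ contains a barrier of height $z$.
\end{lemma}

\begin{proof}
Work in the Poisson model. Let $y_i$ be the $(i\ell)$-th point from the left and let $R=\lceil L\rceil$. A \emph{trial} at $y=y_i$ is defined as follows. Put $h'=h/p(y)$ and $x'=y+Rh'$. Let $b'$ be the B-spline with knots $x',x'+h',\dots,x'+kh'$, scaled so that $\int b'^2p=1$. The trial succeeds if
\begin{equation}\label{trial}
\Big|\nu(I)-z\int_Ib'p\Big|\le Kj\sqrt h\qquad\text{for }1\le j\le R\text{ and all intervals }I\subset(x'-jh',x'+jh'].
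\end{equation}
The first trial is at $y_1$. After a trial at $y$, the next is at the first $y_i$ beyond $y+2Rh'$. We stop when the window $(y,y+2Rh']$ no longer fits in $[0,1]$. The starting points are stopping times, so each window carries a fresh Poisson process given the past.

To bound the success probability, let $\mathbb Q$ be the Poisson law on the window with intensity $np(1+\chi)$, where $\chi=zb'/\sqrt n\in[0,1]$. Under $\mathbb Q$ the measure in \eqref{trial} is centered and has independent increments, with variance at most $C|I|$. By Kolmogorov's maximal inequality, the bound for a given $j$, with $K/2$ in place of $K$, fails with probability at most $C/(K^2j)$. Summing over the powers of two and $j=R$ shows that $\mathbb Q(\text{success})\ge3/4$ for a large constant $K$.

Under $\mathbb Q$, the log-likelihood ratio $\log(d\mathbb Q/d\PP)$ has mean and variance
\[
n\int p\,[(1+\chi)\log(1+\chi)-\chi]\le\frac{z^2}2,\qquad n\int p\,(1+\chi)\log^2(1+\chi)\le z^2 .
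\]
It is therefore at most $z^2/2+2z$ with $\mathbb Q$-probability at least $3/4$. Consequently each trial succeeds with conditional probability at least $\frac12e^{-z^2/2-2z}$.

There are at most $n$ trials. A run of $\lceil10Le^{z^2/2+2z}\rceil$ failures thus occurs with Poisson probability at most $n^{-4}$. Let $\Omega^3$ be the event, in the original model, that there is no such run for any $z$. On $\Omega^1$, the starting points of the trials cut $[0,1]$ into pieces of length at most $CLh$. So every interval of the stated length contains the window of a successful trial.

It remains to turn a successful trial at $y=y_i$ into a barrier. For $0\le j\le k$, the interval $(y,y_{i+R+j}]$ has empirical mass $(R+j)h$. By \eqref{omega1} and the H\"older continuity of $p$,
\[
|y_{i+R+j}-(x'+jh')|\le C(Lh)^{1+\gamma}+CL\sqrt{h/n}\le n^{-c}h .
\]
The scaled B-spline $b$ on these base knots therefore satisfies $\|b-b'\|_1\le Cn^{-c}\sqrt h$. So \eqref{trial} implies \eqref{barrier} for $D\le cLh$. For larger $D$, \eqref{barrier} follows from \eqref{omega1} and the bound $z\int bp\le C\sqrt{Lh}$.
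\end{proof}

The next lemma uses the fact that the knot removed is the least significant one.

\begin{lemma}\label{lem:survive}
There is an integer $C_0$ such that the following holds on $\Omega^1$. Let $T$ be accurate and contain a barrier of height $z$, where $C_0\le z\le2\sqrt L$. If a knot $t$ of the barrier minimizes $W(T,\cdot)$, then $\sqrt{W(T,t)}>z-C_0$.
\end{lemma}

\begin{proof}
Let $t'\in T$ satisfy $|t'-x|\le Lh$. Write $d=d(T,t')$ and $\psi'=\psi^w_{T,t'}$, with $w$ as in Lemma \ref{lem:fit}. The knots of the barrier lie in $T$, so $\kappa h\le d\le|t'-x|+Ch$.

Choose $s\in S_T$ with $\|f-s\|_\infty\le\delta$. Apply Lemma \ref{lem:psi}(b) to $f-s$ and Lemma \ref{lem:psi}(d) to $s$. In view of \eqref{scales}, this gives
\[
|F(T,t')|\le C\sqrt{nd}\,\big(\delta+\omega(t',d)\big)\le C\sqrt{d/h}.
\]
Lemma \ref{lem:psi}(c) and \eqref{barrier} give $|\nu'(\psi')|\le C(1+|t'-x|/h)$. Moreover $z\ip b{\psi'}_p=z\ip b{\psi'}_w+o(1)$. By Lemma \ref{lem:fit}(b),
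\begin{equation}\label{near}
\Big|\sqrt{W(T,t')}-z|\ip b{\psi'}_w|\Big|\le C\big(1+|t'-x|/h\big).
\end{equation}

Since $b\in S_T$, the number $|\ip b{\psi'}_w|$ is the $w$-distance from $b$ to $S_{T\setminus t'}$. It is zero if $t'$ is not a knot of the barrier. For $t'=t$ it is at least $c$. Indeed, on $[t-\kappa h,t+\kappa h]$ every element of $S_{T\setminus t}$ is a polynomial, whereas $|[b]_t|\ge ch^{1/2-k}$ by \eqref{jump}.

Now use the minimality of $W(T,t)$. For a knot $t'$ outside the barrier with $|t'-x|\le Lh$, \eqref{near} gives
\[
cz-C\le\sqrt{W(T,t)}\le\sqrt{W(T,t')}\le C\big(1+|t'-x|/h\big).
\]
If $C_0$ is large, it follows that all knots outside the barrier lie at distance at least $czh$ from $x$. The same is true of $0$ and $1$.

Only $k$ knots of the barrier remain in $T\setminus t$, and a B-spline has $k+1$ knots. So every B-spline $B_i$ of $S_{T\setminus t}$ whose support meets $\supp b$ has $h_i\ge czh$. Lemma \ref{lem:gram} for $T\setminus t$ yields
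\[
\|P^w_{T\setminus t}b\|_w^2=\sum_{i,j}a^w_{ij}\ip b{B_i}_w\ip b{B_j}_w\le\frac{C\|b\|_1^2}{zh}\le\frac Cz .
\]
Since $\|b\|_w^2=1+O(\eta)$, we obtain $|\ip b{\psi^w_{T,t}}_w|\ge1-C/z$. Then \eqref{near} gives $\sqrt{W(T,t)}\ge z-C$, with $C$ independent of $C_0$. It suffices to take $C_0>C$.
\end{proof}

From now on we work on $\Omega_n=\Omega^1\cap\Omega^2\cap\Omega^3$. All fits on the path exist there, because $T_0$ is accurate.

For $\zeta\ge0$, let $i(\zeta)$ be the first index $i$ such that $\sqrt{W(T_i,t)}>\zeta$ for all $t\in T_i$. Put $i^*=i(L^4)$ and
\[
R_\zeta=h\exp\big(\zeta^2/2+C_2\sqrt L\big).
\]
A \emph{level} is an integer $\zeta\ge0$ with $R_\zeta\le1$. Every level is at most $\sqrt{2\alpha L}$. By Lemma \ref{lem:exist}, we can fix $C_2$ so that, for each level $\zeta$, every interval of length $R_\zeta$ contains a barrier of height $\zeta+C_0$.

Every knot deleted before time $i(\zeta)$ has $\sqrt W\le\zeta$. Lemma \ref{lem:survive} and induction therefore give the following statement for each level $\zeta$:
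\begin{equation}\label{mesh}
\begin{gathered}
\text{if $j\le i(\zeta)$ and $T_0,\dots,T_{j-1}$ are accurate, then $T_j$ contains every barrier}\\
\text{of height $\zeta+C_0$, and all its gaps have length at most $R_\zeta$.}
\end{gathered}
\end{equation}

\subsection{The bias along the deletion path}

Given a bandwidth $H$, let $\zeta(x)$ be the largest level with $R_\zeta\le H(x)/L^2$. By \eqref{scales} it exists, and it satisfies $\zeta(x)\ge c\sqrt L$ and $R_{\zeta(x)}\ge H(x)/\Lambda$.

\begin{proposition}\label{prop:bias}
Let $H$ be a bandwidth. Suppose that $T_0,\dots,T_{j-1}$ are accurate and that $i(\zeta(x))\le j\le i^*$ for every $x$. Then $|f-P^p_{T_j}f|\le\Lambda V$ on $[0,1]$, where $\Lambda$ does not depend on $j$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:fit}(c), $T_j$ is regular. Write $u=u_{T_j}$. In Steps 1--3 we show that
\begin{equation}\label{avg}
\frac1{H(x)}\int_{I_x}|u|\le\Lambda V(x)\qquad\text{for every }x .
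\end{equation}
Fix $x$, and put $\zeta=\zeta(x)$, $T=T_{i(\zeta)}$ and $G(y)=\min(H(y),H(x))$. The function $G$ is $1$-Lipschitz.

\medskip\noindent{\bf Step 1: $T$ has few knots.} Every $t\in T$ has $\sqrt{W(T,t)}>\zeta$. By Lemma \ref{lem:fit}(b), either $|F(T,t)|\ge1/2$ or $|Z(T,t)|>\zeta-1$. Lemma \ref{lem:local}(b) bounds the number of knots of the first kind in any $I_y$ by $CL^2$.

For the second kind, apply Lemma \ref{lem:hot}(a) at the integer $\zeta-1-C_3$. Since
\[
h^{-1}e^{-(\zeta-1-C_3)^2/2}\le\Lambda/R_\zeta\le\Lambda/H(x),
\]
an interval of length $H(x)$ contains at most $\Lambda$ such knots. Hence
\begin{equation}\label{few}
\#\{t\in T:|t-y|\le G(y)/2\}\le\Lambda\qquad\text{for every }y .
\end{equation}

\medskip\noindent{\bf Step 2: the fit on $T$ is good on average over $I_x$.} By \eqref{mesh}, the gaps of $T$ have length at most $H(x)/L^2$, so Lemma \ref{lem:local}(a) applies. By \eqref{few}, at most $\Lambda$ B-splines meet $I_x$, and each has $h_i\le H(x)$. Lemma \ref{lem:fit}(a) gives
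\begin{equation}\label{step2}
\frac1{H(x)}\int_{I_x}|u_T|\le C\eps(x)+\frac{\Lambda}{H(x)}\sqrt{\frac{H(x)}n}\le\Lambda V(x).
\end{equation}

\medskip\noindent{\bf Step 3: the later deletions.} For $i(\zeta)\le i<j$, let $d_i=d(T_i,\tau_i)$. Sum the bound of Lemma \ref{lem:fit}(c) over these $i$ and average over $I_x$. The average of $(d_i+|y-\tau_i|)^{-1}$ over $y\in I_x$ is at most $CL/(H(x)+d_i+|x-\tau_i|)$. Thus
\begin{equation}\label{step3}
\frac1{H(x)}\int_{I_x}|u-u_T|\le\frac{\Lambda}{\sqrt n}\sum_i\frac{\sqrt{d_i}}{H(x)+d_i+|x-\tau_i|}.
\end{equation}

Put $D_i=\max(d_i,G(\tau_i)/4)$ and $J_i'=[\tau_i-D_i,\tau_i+D_i]\cap[0,1]$. Then $|J_i'|\ge D_i$. For $y\in J_i'$ we have $G(y)\le5D_i$ and $|x-y|\le H(x)+d_i+|x-\tau_i|$. The $i$-th term of the sum is therefore at most
\[
C\int_{J_i'}\frac{G(y)^{-1/2}}{1/n+|x-y|}\,dy .
\]

Each point $y$ lies in at most $\Lambda$ of the intervals $J_i'$. For those with $D_i=d_i$, this follows from Lemma \ref{lem:pack}. For the others, $y\in J_i'$ implies $|\tau_i-y|\le G(y)/3$. The $\tau_i$ are distinct points of $T$, so \eqref{few} applies.

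Finally, $G(y)^{-1/2}\le\sqrt n\,(\eps(y)+\eps(x))$. The right side of \eqref{step3} is thus at most $\Lambda(V(x)+\eps(x))\le\Lambda V(x)$. Together with \eqref{step2}, this proves \eqref{avg}.

\medskip\noindent{\bf Step 4: from averages to a pointwise bound.} Starting from $U_0=T_j$, insert auxiliary knots $t_1,t_2,\dots$ for as long as possible. Each $t_i$ is required to lie at distance at least $H(t_i)/L^2$ from $U_{i-1}\cup\{0,1\}$, and $U_i=U_{i-1}\cup\{t_i\}$. The process ends at a finite set $U$.

A gap of $U$ with midpoint $y$ has length less than $2H(y)/L^2$. Since $H$ is $1$-Lipschitz, Lemma \ref{lem:local}(a) applies at every point and gives $|f-P^p_Uf|\le C\eps$.

Let $\psi_i=\psi^p_{U_i,t_i}$, with scale $d_i\ge H(t_i)/L^2$ and interval $J_i$. Since $\hat s_{T_j}\in S_{U_{i-1}}$,
\begin{equation}\label{tele}
P^p_Uf-P^p_{T_j}f=\sum_i\ip f{\psi_i}_p\psi_i=-\sum_i\ip u{\psi_i}_p\psi_i .
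\end{equation}

Put $K_i(y)=(d_i+|y-t_i|)^{-1}$. If $y\in I_x$, then $|x-y|\le H(y)\le L^2d_i+|y-t_i|$, so $K_i(y)\le2L^2K_i(x)$. Also $\int\mathbf 1\{y\in I_x\}H(x)^{-1}dx\ge1/4$ for every $y$, as one sees from the points $x$ with $|x-y|\le H(y)/3$. By Fubini's theorem and \eqref{avg},
\[
\int|u|K_i\le CL^2\int K_i(x)\Big(\frac1{H(x)}\int_{I_x}|u|\Big)dx\le\Lambda\int K_iV\le\Lambda\min_{J_i}V .
\]
The last step uses \eqref{kernel} and \eqref{S}. Lemma \ref{lem:psi}(b) and \eqref{kernel} now give
\[
|\ip u{\psi_i}_p\psi_i|\le\Lambda\,d_iK_i\min_{J_i}V\le\Lambda\,\cS(V\mathbf 1_{J_i}).
\]
By Lemma \ref{lem:pack}, applied in the reverse order of insertion, no point lies in more than $CL$ of the $J_i$. The sum \eqref{tele} is therefore bounded by $\Lambda\,\cS V\le\Lambda V$.
\end{proof}

\begin{lemma}\label{lem:acc}
On $\Omega_n$, the set $T_j$ is accurate for every $j\le i^*$.
\end{lemma}

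\begin{proof}
Use induction on $j$ and the bandwidth $H\equiv H_*$, for which $\zeta(x)$ is a constant $\zeta$. Suppose that $T_0,\dots,T_{j-1}$ are accurate. If $j\le i(\zeta)$, then \eqref{mesh} and Jackson's theorem give $\dist_\infty(f,S_{T_j})\le CH_*^q$. Otherwise Proposition \ref{prop:bias} gives $\dist_\infty(f,S_{T_j})\le\Lambda(nH_*)^{-1/2}$. Both bounds are at most $\delta$ by \eqref{scales}.
\end{proof}

Hypothesis (H3) has not been used up to this point.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\hat T=T_{\hat\imath}$. We first show that on $\Omega_n$,
\begin{equation}\label{stop}
\hat\imath\le i^*\qquad\text{and}\qquad W(\hat T,t)\ge(1-C\eta)aL\quad\text{for all }t\in\hat T .
\end{equation}
For rule (R2) this is immediate.

For rule (R1), let $T=T_{i^*}$, let $j>i^*$, and put $m=j-i^*$ and $v=\hat s_{T_j}-\hat s_T$. For each of the $m$ knots $t\in T\setminus T_j$, let $\psi_t$ be as in Lemma \ref{lem:fit}, with scale $d_t$ and interval $J_t$. Since $\hat s_{T_j}\in S_{T\setminus t}$,
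\[
\sqrt n\,|\ip v{\psi_t}_w|=\sqrt n\,|\ip{\hat s_T}{\psi_t}_w|\ge L^4/2 .
\]
Choose the signs in $g=n^{-1/2}\sum_t\pm\psi_t$ so that $n\ip vg_w\ge mL^4/2$. By Lemma \ref{lem:psi}(b) and \eqref{kernel},
\[
|g|\le Cn^{-1/2}\,\cS\Big(\sum_td_t^{-1/2}\mathbf 1_{J_t}\Big).
\]
Lemma \ref{lem:pack} and \eqref{S} then give $n\|g\|_2^2\le CL^3m$ and $\|g\|_\infty\le CL^2\delta\le1$. When $|g|\le1$ we have $|vg|\le\min(v^2,|v|)+g^2\le C\phi(v)+g^2$. By \eqref{deficit},
\[
l_n(T)-l_n(T_j)\ge cmL^4-CmL^3>amL .
\]
So $T_j$ is not selected, and $\hat\imath\le i^*$.

If $\hat\imath=i^*$, the second part of \eqref{stop} is clear. If $\hat\imath<i^*$, minimality gives $2(l_n(\hat T)-l_n(T_{\hat\imath+1}))\ge aL$. Lemma \ref{lem:fit}(c) turns this into the required bound on the smallest Wald statistic.

Next choose $\beta'$ with $\beta<\beta'<\min(1,a/2-\alpha)$. Apply Lemma \ref{lem:hot}(b) with $y=\sqrt{2(\alpha+\beta')L}$. With probability at least $1-3n^{-2}-Cn^{-\beta'}\ge1-n^{-\beta}$, the event $\Omega_n$ holds and $|Z(\hat T,t)|\le y+C_3$ for all $t\in\hat T$. We work on this event. Since $2(\alpha+\beta')<a$, \eqref{stop} and Lemma \ref{lem:fit}(b) imply
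\begin{equation}\label{signal}
|F(\hat T,t)|\ge1\qquad\text{for all }t\in\hat T .
\end{equation}
From here on take $H=H_n$. Part (b) of the theorem follows from \eqref{signal} and Lemma \ref{lem:local}(b).

Every level is at most $\sqrt{2\alpha L}$. By \eqref{stop} and (H3), we therefore have $\hat\imath\ge i(\zeta)$ for every level $\zeta$. Lemma \ref{lem:acc} and Proposition \ref{prop:bias} show that $s=P^p_{\hat T}f$ satisfies $|f-s|\le\Lambda V$. By Lemma \ref{lem:gram} and separation, the kernel of $P^w_{\hat T}$ is bounded by $C/(1/n+|x-y|)$. Hence
\begin{equation}\label{biasfinal}
|f-P^w_{\hat T}f|\le|f-s|+C\,\cS|f-s|\le\Lambda V .
\end{equation}

It remains to bound the stochastic term. We claim that
\begin{equation}\label{wide}
(n\,d(\hat T,t))^{-1/2}\le\Lambda V(t)\qquad\text{for all }t\in\hat T .
\end{equation}
If $d>H(t)/2$, this follows from \eqref{V}. Otherwise $J\subset I_t$. Apply Lemma \ref{lem:psi}(b) to $f-s$ and Lemma \ref{lem:psi}(d) to $s$ to obtain
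\[
|\ip f\psi_w|\le C\sqrt d\,\Big(\cS|f-s|(t)+\sup_{I_t}|f-s|+\eps(t)\Big)\le\Lambda\sqrt d\,V(t).
\]
Combined with \eqref{signal}, this proves \eqref{wide}.

Now let $B_i$ be a B-spline of $S_{\hat T}$ with $B_i(x)\neq0$. If $h_i>H(x)/2$, then $(nh_i)^{-1/2}\le CV(x)$. Otherwise $B_i$ has a knot $t\in\hat T\cap I_x$, and $d(\hat T,t)\le h_i$. In that case \eqref{wide} and \eqref{V} give $(nh_i)^{-1/2}\le\Lambda V(x)$. Lemma \ref{lem:fit}(a) and \eqref{biasfinal} yield
\begin{equation}\label{final}
|\log\hat p-\log p|\le\Lambda\,\cS\eps_n ,
\end{equation}
and part (a) follows from \eqref{S}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
By \eqref{final} and \eqref{S}, $\|\log\hat p-\log p\|_r\le\Lambda\|\eps_n\|_r$. Since $H_n\ge H_*$, part (a) follows. In particular $|\hat p-p|\le C|\log\hat p-\log p|$, so for (b) it suffices to bound $\|\eps_n\|_r$. This is a standard calculation; compare \cite{LMS}.

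For $1/\sigma<s<k$, the description of Besov spaces by local oscillations \cite[Section 3.5.1]{Triebel} gives $\|\omega(\cdot,H)\|_\sigma\le CH^s$. If $\sigma=\infty$, then $\eps_n\le Cn^{-s/(2s+1)}$ and we are done.

Otherwise put $q_0=s-1/\sigma$. Since $\omega(y,2H)\ge\omega(x,H)$ for $|y-x|\le H$, we have $\omega(x,H)\le CH^{q_0}$. Thus $H_n\ge H_0:=cn^{-1/(2q_0+1)}$, which settles the case $r=\infty$.

By Markov's inequality, the set $\{H_n<H\}$ has measure at most $C(nH^{2s+1})^{\sigma/2}$. With $H_1=n^{-1/(2s+1)}$, this gives
\[
\int\eps_n^r\le(nH_1)^{-r/2}+C^r\sum_{i\ge0:\ H=2^{-i}H_1\ge H_0}(nH)^{-r/2}(nH^{2s+1})^{\sigma/2}.
\]
The sum is geometric and has at most $CL$ terms. Its extreme terms are at most $C^rn^{-rs/(2s+1)}$ and $C^rn^{-(rq_0+1)/(2q_0+1)}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Work on $\Omega_n$. Since $a<2\alpha$, the integer $\zeta=\lceil\sqrt{aL}\rceil$ is a level. Rule (R2) stops at $i(\sqrt{aL})\le i(\zeta)\le i^*$. By Lemma \ref{lem:acc} and \eqref{mesh}, the set $\hat T$ is accurate and contains a barrier of height $z=\zeta+C_0$.

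For its B-spline $b$, \eqref{barrier} and \eqref{layer} give $\nu(b)\ge z-C$. Taking $v=b$ in \eqref{score2}, we obtain
\[
C\sqrt h\,\|u_{\hat T}\|_\infty\ge\ip{u_{\hat T}}b_w\ge\frac{z-C}{\sqrt n}.
\]
Since $h\le2n^{-\alpha}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
Intersect the $M$ events of Theorem \ref{thm:main} and put $U=\sum_m(\log\hat p_m-\log p_m)$. Part (a) follows by summation.

Theorem \ref{thm:rates}(a) gives $\|U\|_\infty\le\Delta$. Part (b) follows from the identities
\[
\hat\lambda/\lambda=\int p_\full\,e^U,\qquad\hat p_\full=p_\full\,e^U\lambda/\hat\lambda .
\]

If $\Delta\le1$, these identities give $|\hat p_\full/p_\full-1|\le C(|U|+\int p_\full|U|)$. Since $\|p_\full\|_2^2\le\|p_\full\|_\infty$, we get $\|\hat p_\full-p_\full\|_2\le C\|p_\full\|_\infty\|U\|_2$. Now \eqref{final} and \eqref{S} give (c).
\end{proof}

\section{Examples}\label{sec:ex}

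\subsection{Smooth subset posteriors}

Take cubic splines ($k=4$), BIC, and $\alpha=1/5$. Hypothesis (H3) holds, and (H2) holds for every $2<q\le4$. This one procedure therefore has uniform error $n^{-q/(2q+1)+o(1)}$ for each of these values of $q$.

For $q=4$ the squared error is $n^{-8/9+o(1)}$. The exponent $8/9$ is the one obtained in \cite{KMC} with knots tuned to $q=4$. Theorem \ref{thm:par} applies with any $\beta<3/10$. So for $q=4$ and $M\le n^{1/4}$, for instance, the full posterior is recovered with uniform relative error $Mn^{-4/9+o(1)}$, with probability tending to one.

\subsection{A prior with a cusp}

Suppose the log-likelihood lies in $C^4[0,1]$ and the prior is a Laplace density centered at $x_0\in(0,1)$. Then (H1) holds only for $q\le1$. Take cubic splines, BIC, and $1/3<\alpha<1/2$.

Let $D=|x-x_0|$. We have $\omega(x,H)\le CH^4$ for $H\le D$, and $\omega(x,H)\le CH$ for all $H$. It follows that
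\[
\eps_n(x)\le Cn^{-4/9}+Cn^{-1/2}(n^{-1/3}+D)^{-1/2}.
\]
The maximal function of the right side is bounded by a constant multiple of the right side. Theorem \ref{thm:main} thus gives error $n^{-1/3+o(1)}$ at the cusp, and $n^{-4/9+o(1)}$ at every point with $D\ge n^{-1/9}$. The integrated squared error is $n^{-8/9+o(1)}$, as it would be without the cusp.

\section{Appendix}

\subsection{Results quoted from the literature}

List the knots in increasing order as $t_1\le t_2\le\cdots$, with $0$ and $1$ repeated $k$ times. The B-splines are
\[
B_i(x)=h_i\,[t_i,\dots,t_{i+k}](\cdot-x)_+^{k-1},\qquad h_i=t_{i+k}-t_i .
\]
We use the following standard facts; see \cite[Chapters 5 and 7]{DL}. The $B_i$ are nonnegative, unimodal and sum to one. Integrating over their level sets gives, for any signed measure $\mu$,
\begin{equation}\label{layer}
|\mu(B_i)|\le\sup\{|\mu(I)|:I\subset\supp B_i\text{ an interval}\}.
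\end{equation}
De Boor's stability inequality states that
\begin{equation}\label{stab}
|c_i|\le Ch_i^{-1/2}\Big\|\sum_jc_jB_j\Big\|_{L^2(\supp B_i)} .
\end{equation}
Jackson's theorem states that, under (H1), $\dist_\infty(f,S_T)\le CR^q$ if all gaps have length at most $R$.

If $t=t_e$ is a simple knot, the divided difference formula gives
\begin{equation}\label{jump}
|[B_i]_t|=(k-1)!\,h_i\prod_{i\le j\le i+k,\ j\neq e}|t_j-t|^{-1}\qquad\text{for }e-k\le i\le e,
\end{equation}
and $[B_i]_t=0$ for all other $i$.

Passenbrunner and Shadrin \cite[Theorem 1.2]{PS} proved the following consequence of Shadrin's theorem \cite{Shadrin}; the form below is stated in \cite[Theorem 2.7]{Pass}. For arbitrary knots, the inverse $(a_{ij})$ of the matrix $(\int B_iB_j)$ satisfies
\begin{equation}\label{PS}
|a_{ij}|\le C\rho^{|i-j|}/h_{ij},
\end{equation}
where $C$ and $\rho<1$ depend only on $k$.

Demko's theorem \cite{Demko} concerns a banded matrix $G$ such that $G$ and $G^{-1}$ are bounded on $\ell^\infty$. It states that $|(G^{-1})_{ij}|\le C\rho^{|i-j|}$, where $C$ and $\rho<1$ depend only on the width of the band and on the two bounds.

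Bousquet's inequality \cite{Bousquet} concerns $Y=\sup_g|\nu(g)|$ over a countable class with $|g|\le B$ and $\int g^2p\le v$. It gives, for $x>0$,
\begin{equation}\label{bousquet}
\PP\Big(Y>\EE Y+\sqrt{2x\big(v+4B\,\EE Y/\sqrt n\big)}+\frac{2Bx}{3\sqrt n}\Big)\le e^{-x}.
\end{equation}
The same bound holds in the Poisson model. To see this, apply the inequality to $n'$ independent observations, each of which is present with probability $n/n'$, and let $n'\to\infty$.

\subsection{Weighted spline projections}

The last part of the next proof follows \cite[Sections 4 and 5]{PS}.

\begin{lemma}\label{lem:gram}
Assume {\rm(H1)}. There are $C$ and $\rho<1$ such that, for large $n$, every weight $w$ and every knot set $T$,
\[
|a^w_{ij}|\le C\rho^{|i-j|}/h_{ij}.
\]
In particular, $P^w_T$ has norm at most $C$ on $L^\infty$.
\end{lemma}

\begin{proof}
Let $P_T$ be the unweighted projection and $K$ its kernel. By \eqref{PS}, $\int|K(x,y)|\,dy\le C$ and $|K(x,y)|\le C/|x-y|$. For $v\in S_T$,
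\[
p(x)v(x)-P_T(wv)(x)=\int K(x,y)\big(p(x)-w(y)\big)v(y)\,dy .
\]
Splitting the integral at $|x-y|=\epsilon$ bounds it by $C(\epsilon^\gamma+1/L)\|v\|_\infty+C\epsilon^{-1}\|v\|_1$. Also $c\|v\|_2^2\le\int vP_T(wv)$, so $\|v\|_1\le C\|P_T(wv)\|_\infty$. Fixing a small $\epsilon$, we obtain
\[
\|v\|_\infty\le C\|P_T(wv)\|_\infty .
\]

Let $G=(h_i^{-1}\ip{B_i}{B_j}_w)$. If $v=\sum_jc_jB_j$, then $\|P_T(wv)\|_\infty\le C\|Gc\|_\infty$ by \eqref{PS}. In view of \eqref{stab}, both $G$ and $G^{-1}$ are bounded on $\ell^\infty$. Demko's theorem and the symmetry of $a^w_{ij}=(G^{-1})_{ij}/h_j$ give
\[
|(G^{-1})_{ij}|\le C\rho^{|i-j|},\qquad|a^w_{ij}|\le C\rho^{|i-j|}/\max(h_i,h_j).
\]

Fix $i\le j$, and put $c_m=a^w_{im}$ and $v=\sum_mc_mB_m$. Let $[t_e,t_{e+1}]$, with $i\le e<j+k$, be a longest gap in $[t_i,t_{j+k}]$. Put $\mu=\rho^{e-i}/(t_{e+1}-t_e)$. The last display gives $|c_m|\le C\mu$ for $e-k<m\le e$. This includes $m=j$ when $j\le e$.

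Suppose $j>e$. For $m>i$, the spline $v_m=\sum_{m'\ge m}c_{m'}B_{m'}$ is $w$-orthogonal to $v$, so $\|v_m\|_w^2=-\ip{v-v_m}{v_m}_w$. The integrand on the right is supported in $\supp B_m$. By \eqref{stab},
\[
|c_m|\le C\max_{m-k<m'<m}|c_{m'}| .
\]
Therefore $|c_m|\le C\mu$ for $e<m\le e+2k$ as well. Let $c^+$ be the vector with entries $c_m\mathbf 1\{m>e\}$. Then $Gc^+$ is bounded by $C\mu$ and vanishes unless $|m-e|\le k$. The decay of $G^{-1}$ gives $|c_j|\le C\rho^{j-e}\mu$.

In both cases $|a^w_{ij}|\le C\rho^{j-i}/(t_{e+1}-t_e)$. Since $h_{ij}\le(j-i+k)(t_{e+1}-t_e)$, increasing $\rho$ completes the proof.
\end{proof}

\subsection{Orthonormal splines}

Parts (a) and (b) of the next lemma are weighted versions of estimates in \cite[Section 3]{Pass}. Lemma \ref{lem:pack} plays the role of the counting lemma in \cite[Section 4]{Pass}.

\begin{lemma}\label{lem:psi}
Let $w$ be a weight and let $t=t_e\in T$ have scale $d$ and interval $J$. Write $\psi=\psi^w_{T,t}=\sum_jc_jB_j$ and $\Delta_j=d+\max_{y\in\supp B_j}|y-t|$.
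\begin{itemize}
\item[(a)] $|c_j|\le C\rho^{|j-e|}\sqrt d/\Delta_j$.
\item[(b)] $|\psi(x)|\le C\sqrt d/(d+|x-t|)$ and $\|\psi\|_1\le C\sqrt d$.
\item[(c)] For every signed measure $\mu$, with $I$ ranging over intervals,
\[
|\mu(\psi)|\le C\sqrt d\,\sup_{D\ge d}\ \sup_{I\subset[t-D,t+D]}|\mu(I)|/D .
\]
\item[(d)] $|\ip s\psi_w|\le C\sqrt d\,\sup_J|s-g|$ for every $s\in S_T$ and every polynomial $g$ of degree less than $k$.
\end{itemize}
Parts (b) and (c) also hold for any partial sum of $\sum_jc_jB_j$.
\end{lemma}

\begin{proof}
Let $d_1\le\dots\le d_k=d$ be the distances from $t$ to its $k$ nearest other knots, and put $\Pi=d_1\cdots d_{k-1}$. In \eqref{jump}, $h_i$ lies between the largest of the $k$ distances in the product and twice that distance. Hence
\begin{equation}\label{jump2}
|[B_i]_t|\le C/\Pi\qquad\text{for all }i .
\end{equation}
The B-spline $B_{i_0}$ on $t$ and its $k$ nearest knots has $|[B_{i_0}]_t|\ge1/\Pi$ and $h_{i_0}\le2d$.

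The functionals $\ip\cdot\psi_w$ and $[\,\cdot\,]_t$ have the same kernel in $S_T$, so they are proportional. Since $|\ip{B_{i_0}}\psi_w|\le C\sqrt d$, we get
\begin{equation}\label{prop}
|\ip s\psi_w|\le C\sqrt d\,\Pi\,|[s]_t|\qquad\text{for }s\in S_T .
\end{equation}
So $|\ip{B_i}\psi_w|\le C\sqrt d$ for $e-k\le i\le e$, and the other inner products vanish. For these $i$ we have $h_i\ge d$ and $t\in\supp B_i$, so $h_{ij}\ge\Delta_j/2$. Part (a) follows from Lemma \ref{lem:gram} and the identity $c_j=\sum_ia^w_{ji}\ip{B_i}\psi_w$.

Parts (b) and (c) follow from (a), \eqref{layer} and the inclusion $\supp B_j\subset[t-\Delta_j,t+\Delta_j]$.

For (d), regard the restriction of $s-g$ to $J$ as a spline on $J$ with $k$-fold end knots. Its coefficients are at most $C\sup_J|s-g|$ by \eqref{stab}. The distances $d_1,\dots,d_{k-1}$ are unchanged, so \eqref{jump2} holds for the B-splines on $J$. Hence $|[s]_t|\le C\sup_J|s-g|/\Pi$, and \eqref{prop} gives (d).
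\end{proof}

\begin{lemma}\label{lem:pack}
Let $x_1,x_2,\dots$ be distinct points and let $U_1,U_2,\dots$ be knot sets such that $x_j\in U_i$ whenever $j\ge i$. The sets may all be equal. Put $d_i=d(U_i,x_i)$. A half-open interval of length $D$ contains at most $k$ of the points $x_i$ with $d_i\ge D$. If all $d_i\ge1/n$, no point lies in more than $CL$ of the intervals $[x_i-d_i,x_i+d_i]$.
\end{lemma}

\begin{proof}
Suppose the interval contained $k+1$ such points. The one with the smallest index $i$ would have $k$ other knots of $U_i$ at distance less than $D$, contrary to $d_i\ge D$.

It follows that a given point lies in at most $4k$ of the intervals with $D\le d_i<2D$. Summing over the dyadic values of $D$ completes the proof.
\end{proof}

\end{document}
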